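# The Exponential Price of a Global Threshold for Face Signatures in a Random Occlusion Model

Claude

*Autonomous unpublished manuscript*

##### Abstract

Face verification usually maps each image to a signature and compares the distance between two signatures with one global threshold. We show that this design can be exponentially wasteful, however the signature is computed. We study a stylized model in which an identity is a random string of attributes, and an image, taken in one of a fixed number $L$ of poses, shows some of them. In this model the raw image, with one threshold for equal poses and another for different poses, accepts almost all "same" pairs at false-accept rate $\alpha$ in dimension $O(\log^8(1/\alpha))$. We prove that every Euclidean signature of dimension $\alpha^{-o(1)}$ with a global threshold accepts at most a fraction $1/L+o(1)$ of them, which is what one gets by never matching across poses. If the threshold may depend on the anchor image, as in triplet training, the limit is $(L+1)/(2L)$. Both constants are sharp. The main tool is an inequality for arbitrary finitely supported distributions in $\mathbb R^d$: if samples from two distributions match with probability $p$, then two samples from one of them match with probability at least $(2d)^{-O(1/p)}$.

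## 1 Introduction

A face signature is a vector $f(x)\in\mathbb R^d$ computed from a single image $x$. Two images are declared to show the same person when their signatures are close. The arrangement is cheap to store and to search. It is also cheap to train, since $k$ network evaluations provide $k^2-k$ comparisons, as exploited by the Multibatch method of Tadmor et al. [18].

Three requirements have been placed on signatures. The first is a *global threshold* that separates all "same" distances from all "not-same" distances [18]. The second is the *triplet* requirement [15], which in effect gives every anchor image its own threshold. The third is *multiclass* separability by a linear layer with one row per identity [19]. Tadmor et al. prove that the first implies the third and give a three-point embedding for which the converse fails. They also observe that the triplet requirement is easier than the first. These comparisons concern one fixed embedding. They leave open whether a better network could meet the global threshold at little extra cost.

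Our goal is to determine whether the global threshold has a price that no network can avoid. We show that it does in a simple model of occlusion, and that the three requirements have three different limits there. With two poses, a small false-accept rate $\alpha$, and a dimension between $\mathrm{polylog}(1/\alpha)$ and $\alpha^{-o(1)}$, the best true-accept rate tends to $1/2$ for a global threshold and to $3/4$ for per-anchor thresholds. Meanwhile the raw images have zero multiclass loss, and a rule with two thresholds has true-accept rate tending to $1$. The limits hold for arbitrary encoders with unbounded precision and no margin. They also hold for inner-product scores and for per-image additive corrections to the score.

Partial views have long been suspected of conflicting with metric structure. Jacobs et al. [9] point out that robust matching tends to be non-metric. Iris systems rescale a score according to the number of bits visible in both images [6]. Shi and Jain [16] argue from experiments that point embeddings mishandle ambiguous faces.

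The closest mathematical results concern exact representation. A complete bipartite graph needs dimension linear in its size to be realized by a distance threshold [4, 11], and symmetric binary codes can be exponentially longer than asymmetric ones [12]. Recent dimension bounds treat general relevance relations, rankings, multi-vector scores and triplet systems [3, 10, 14, 22]. We need something different, for two reasons. First, the same/not-same relation on a fixed labeled set can be realized on a line, so the obstruction must involve unseen identities. Second, we must rule out signatures that match even a small fraction of the cross-pose pairs. A rank argument alone cannot do this, because the successful two-threshold rule is itself a bilinear score of low rank.

The main technical contribution is Theorem 2, which compares the match probability across two distributions with the match probability within them. Comparison inequalities of this kind go back to Alon and Yuster [2]. Their multivariate versions [7] have constants given by covering numbers, which are exponential in $d$. When the cross probability is a constant, our bound loses only a polynomial in $d$.

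## 2 Learning a Metric under Occlusion

Fix the number of poses $L\ge2$. Asymptotic notation may hide dependence on $L$. For an integer $\ell\ge2$, put
$$n=\ell^8,\qquad \rho=\ell/n .$$
There are $Ln$ attributes, divided into $L$ *regions* of size $n$. An identity is a uniformly random template $t\in\{\pm1\}^{Ln}$. To generate an image of $t$, choose a uniform pose $i\in[L]$. All of region $i$ is visible, and each other attribute is visible independently with probability $\rho$. The image consists of the pose and the vector $x\in\{0,\pm1\}^{Ln}$ that equals $t$ on visible attributes and $0$ elsewhere. Thus an image shows one region completely and about $\ell$ scattered attributes of each other region.

A *same* pair consists of two independent images of one random identity. A *not-same* pair consists of images of two independent identities. The true-accept rate (TAR) and the false-accept rate (FAR) of a rule are its acceptance probabilities on these two kinds of pairs.

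**Definition 1.** An *anchored rule* of dimension $d$ consists of a map $f$ from images to $\mathbb R^d$ and two real-valued functions $\theta_1,\theta_2$ on images. It accepts the ordered pair $(x,x')$ when
$$\|f(x)-f(x')\|^2\le\theta_1(x)+\theta_2(x'). \tag{1}$$
The rule is *symmetric* if $\theta_1=\theta_2$, and *global* if this common function is constant.

The global rules are those of [18]. Expanding the square shows that symmetric rules include every test $\langle f(x),f(x')\rangle\ge\beta(x)+\beta(x')$, and hence cosine and inner-product thresholds. Taking $\theta_2=0$ gives the per-anchor thresholds of the triplet requirement.

We first record what can be achieved.

**Claim 1.** *For all sufficiently large $\ell$, the following rules exist.*

1. *A rule that compares $\langle x,x'\rangle$ with one of two thresholds, according to whether the poses are equal, with $\mathrm{TAR}\ge1-e^{-\ell/4}$ and $\mathrm{FAR}\le e^{-\ell/7}$.*
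2. *A global rule of dimension $1$ with $\mathrm{TAR}=1/L$ and $\mathrm{FAR}\le2^{-n}$.*
3. *An anchored rule of dimension $Ln+L$, with $\theta_2=0$, for which $\mathrm{TAR}\ge\frac{L+1}{2L}-o(1)$ and $\mathrm{FAR}\le e^{-\ell/7}$.*
4. *For every power of two $M\in[2,2^n]$, a global rule of dimension $L(n+M)$ with $\mathrm{TAR}\ge1-e^{-\ell/4}$ and $\mathrm{FAR}\le e^{-\ell/7}+1/M$.*

**Proof** (1) Suppose that the poses differ. For a same pair, $\langle x,x'\rangle$ counts the attributes visible in both images. It dominates a binomial variable of mean $2\ell$, so by Chernoff's bound it exceeds $\ell$ except with probability $e^{-\ell/4}$. For a not-same pair, it is a sum of independent symmetric $\{0,\pm1\}$ variables, of which at most $3\ell$ are nonzero in expectation. Therefore
$$\Pr[\langle x,x'\rangle>\ell]\le \exp\big(-\ell/3+3\ell(\cosh(1/3)-1)\big)\le e^{-\ell/7}.$$
Suppose that the poses are equal. A same pair has $\langle x,x'\rangle\ge n$. By Hoeffding's inequality, a not-same pair has $\langle x,x'\rangle\ge n/4$ with probability at most $e^{-n/(32L)}\le e^{-\ell/7}$. So the thresholds $\ell$ and $n/4$ work.

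(2) Encode the pose and the fully visible region as an integer, and accept equal integers.

(3) Take the vertices $z_1,\dots,z_L\in\mathbb R^L$ of a regular simplex, scaled so that $\langle z_i,z_j\rangle=-\ell$ for $i\ne j$ and $\|z_i\|^2=(L-1)\ell$. For an image of pose $i$, set $g=(x,z_i)$, $f=\delta^ig$ and $\theta_1=\|f\|^2$. A pair with poses $(i,j)$ is accepted exactly when $2\langle g,g'\rangle\ge\delta^{j-i}\|g'\|^2$.

Let $\delta>0$ be sufficiently small. For $j<i$ the condition never holds, and for $j>i$ it is equivalent to $\langle x,x'\rangle>\ell$. For $j=i$ it reads $2\langle x,x'\rangle+(L-1)\ell\ge\|x'\|^2$. This implies $\langle x,x'\rangle\ge n/4$, and it holds for a same pair unless $\|x'\|^2>2n$, an event of probability $o(1)$. Now apply the estimates in (1).

(4) Let the *color* $c\in[M]$ of an image be given by the first $\log_2M$ attributes of its fully visible region. Take $L$ mutually orthogonal regular simplices of unit vectors $z_{i,c}\in\mathbb R^{LM}$, so that $\langle z_{i,c},z_{i,c'}\rangle=-1/(M-1)$ for $c\ne c'$. Put $f(x)=(x,\sqrt{R^2-\|x\|^2}\,z_{i,c})$. All signatures have norm $R$, so the test $\langle f(x),f(x')\rangle\ge\ell+\frac12$ is a global rule. On different poses it agrees with (1). On equal poses, for large $R$, it accepts exactly when the colors agree. ∎

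Part 4 spends a dimension for each color, so it needs dimension about $1/\mathrm{FAR}$. To see why it is hard to do better, consider two poses. Alice's left profile and her right profile share only about $2\ell$ attributes. Her left profile and Bob's left profile share $n$, and their chance agreement fluctuates by about $\sqrt n\gg\ell$. We would like to subtract a constant from the score of every pair with equal poses. This would push all left profiles apart, and all right profiles apart, while keeping left close to right. The next section shows that a low-dimensional Euclidean space has no room for this.

## 3 The Price of a Global Threshold

**Theorem 1.** *For each $L\ge2$ there is a constant $C_L$ with the following property. In the model of Section 2, for every $\ell\ge2$, $d\ge1$ and $\alpha\in(0,1)$:*

- *every symmetric rule of dimension $d$ with $\mathrm{FAR}\le\alpha$, and in particular every such global rule, satisfies*
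$$\mathrm{TAR}\le\frac1L+C_L\,\frac{\log 2d}{\log(1/\alpha)};$$
- *every anchored rule of dimension $d$ with $\mathrm{FAR}\le\alpha$ satisfies*
$$\mathrm{TAR}\le\frac{L+1}{2L}+C_L\,\frac{\log 2d}{\log(1/\alpha)}.$$

Parts 2 and 3 of Claim 1 show that both leading constants are sharp. The theorem rests on the following inequality, which does not refer to the model.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $X$ be a finite set, and let $f:X\to\mathbb R^d$ and $\theta:X\to\mathbb R$ be arbitrary. Write $x\sim x'$ when*
$$\|f(x)-f(x')\|^2\le\theta(x)+\theta(x').$$
*Let $A,B$ be distributions on $X$, and draw $a,a'$ from $A$ and $b,b'$ from $B$, all independently. If $\Pr[a\sim b]\ge p>0$, then*
$$\Pr[a\sim a']+\Pr[b\sim b']\ \ge\ (2d)^{-C/p}.$$

Theorem 2 is proved in the appendix. A polynomial loss in $d$ is unavoidable even for $p=1$. Indeed, take two orthogonal regular simplices of unit vectors and squared-distance threshold $2$. Then all cross pairs match, while inside a simplex each point matches only itself.

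The proof first reweights the matching pairs so that they form an expander. On an expander, matching pairs can be closer than independent pairs only by an amount controlled by the covariance spectra of the two sides. A moment argument then shows that independent samples from one side beat this amount with inverse-polynomial probability.

To use Theorem 2, we must present a same pair as two independent samples, in such a way that two samples from one side resemble a not-same pair. Conditioning on the identity gives the first property but destroys the second. We condition on a small hidden part of the identity instead. Hidden sets are used in a similar way in Razborov's analysis of disjointness [13].

**Lemma 1.** *There is a random pair $(A_\omega,B_\omega)$ of distributions on images such that:*

1. *$\mathbb E_\omega[A_\omega\otimes B_\omega]$ is the law of a same pair conditioned on having different poses;*
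2. *for every set $S$ of pairs,*
$$\mathbb E_\omega[(A_\omega\otimes A_\omega)(S)]\le e^{2L}\big(L^2\Pr\nolimits_{\text{not-same}}[S]\big)^{1/3},$$
*and likewise for $B_\omega$.*

**Proof** Put $\eta=\ell^{-4}$. The variable $\omega$ consists of a uniform ordered pair $(i,j)$ of distinct poses, a uniform template $t$, and a set of *frozen* attributes. Each attribute in regions $i$ and $j$ is frozen independently with probability $\eta$. A sample from $A_\omega$ has pose $i$ and independent coordinates, drawn as follows.

- In region $i$, a frozen coordinate $c$ equals $t_c$, and any other coordinate is a fresh uniform sign.
- In region $j$, a frozen coordinate equals $t_c$ with probability $\rho/\eta$ and is $0$ otherwise. The other coordinates are $0$.
- In the remaining regions, a coordinate equals $t_c$ with probability $\rho$ and is $0$ otherwise.

Define $B_\omega$ by exchanging $i$ and $j$.

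Fix $(i,j)$ and average over the rest of $\omega$. In all the pair distributions below, distinct coordinates are then independent. For one sample from each side, a coordinate of region $i$ is a uniform sign in the first image. It is copied to the second with probability $\rho$, and is $0$ there otherwise. Region $j$ is symmetric, and the remaining regions are generated as in the model. This proves part 1.

For part 2, let $P$ be the averaged law of two samples from $A_\omega$. Let $P_0$ be the law of a not-same pair with both poses equal to $i$, and let $R=dP/dP_0$. The quantity $\mathbb E_{P_0}R^{3/2}=\mathbb E_PR^{1/2}$ is a product over coordinates.

In region $i$, the likelihood ratio of a coordinate is $1+\eta x_cx'_c$. By Jensen's inequality its factor is at most $(1+\eta^2)^{3/4}\le1+1/n$.

Outside region $i$, put $\eta'=\eta$ in region $j$ and $\eta'=1$ elsewhere. Under $P$, a coordinate is visible in both images with probability $\rho^2/\eta'$, and the ratio is then $2/\eta'$. If it is visible in exactly one image, the ratio is $(1-\rho/\eta')/(1-\rho)\le1$. If it is visible in neither, the ratio is
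$$\frac{1-2\rho+\rho^2/\eta'}{(1-\rho)^2}\le1+2\rho^2/\eta .$$
Its factor is therefore at most $1+\rho^2/\eta+\sqrt2\,\rho^2/\eta^{3/2}\le1+3/n$.

It follows that $\mathbb E_{P_0}R^{3/2}\le e^{3L}$. Hölder's inequality gives $P(S)\le e^{2L}P_0(S)^{1/3}$, and $P_0(S)\le L^2\Pr_{\text{not-same}}[S]$. ∎

**Proof of Theorem 1** Given a rule (1), define $\sim$ using $\theta=(\theta_1+\theta_2)/2$. If the rule accepts a pair in both orders, then $x\sim x'$. If $x\sim x'$, then the rule accepts the pair in at least one order. Both kinds of random pairs are exchangeable, so $\Pr_{\text{not-same}}[x\sim x']\le2\alpha$.

Let $p$ be the probability that $x\sim x'$ for a same pair with different poses, and suppose $p>0$. By part 1 of Lemma 1, with probability at least $p/2$ over $\omega$, samples from $A_\omega$ and $B_\omega$ match with probability at least $p/2$. Apply Theorem 2 to each such $\omega$, and then use part 2 of the lemma:
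$$\frac p2\,(2d)^{-2C/p}\le 2e^{2L}(2L^2\alpha)^{1/3}.$$
Taking logarithms and using $\log(1/p)\le1/p$, we obtain $p\le C_L\log(2d)/\log(1/\alpha)$. This also holds when $p=0$.

The poses are equal with probability $1/L$, so a symmetric rule has $\mathrm{TAR}\le1/L+p$. An anchored rule accepts a same pair with different poses in both orders with probability at most $p$. By exchangeability, it accepts the given order with probability at most $(1+p)/2$. Hence
$$\mathrm{TAR}\le\frac1L+\Big(1-\frac1L\Big)\frac{1+p}2\le\frac{L+1}{2L}+p .\qquad ∎$$

## 4 Consequences for Face Recognition

We begin with verification. Set $\alpha=2e^{-\ell/7}$, let $\ell\to\infty$, and fix a target TAR. Table 1 combines Theorem 1 with Claim 1, where in part 4 we take $M$ to be the least power of two above $e^{\ell/7}$.

| Rule | $\frac1L<\mathrm{TAR}<\frac{L+1}{2L}$ | $\frac{L+1}{2L}<\mathrm{TAR}<1$ |
|---|---|---|
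| Global threshold, or any symmetric rule | $\alpha^{-\Theta(1)}$ | $\alpha^{-\Theta(1)}$ |
| Per-anchor thresholds | $O(\log^8(1/\alpha))$ | $\alpha^{-\Theta(1)}$ |
| Two thresholds, chosen by the pair of poses | $O(\log^8(1/\alpha))$ | $O(\log^8(1/\alpha))$ |

*Table 1: The least dimension that reaches a fixed TAR at FAR $\alpha$ in the occlusion model. The exponents in the lower bounds depend on $L$ and on the target.*

The last row can also be implemented with two different encoders and one threshold. If $\tau_{ij}$ is the threshold for poses $(i,j)$, then $\langle x,x'\rangle-\tau_{ij}$ is the inner product of $(x,e_i)$ and $(x',-\tau_{1j},\dots,-\tau_{Lj})$. So in this model, sharing one encoder between the two sides of an inner-product score also has an exponential cost.

Identification by nearest-neighbor search uses no explicit threshold, but it is subject to the anchored limit.

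**Corollary 1.** *In the occlusion model, fix any $f$ with values in $\mathbb R^d$. Draw a same pair $(x,x')$ and $N\ge2$ images of further independent identities. The probability that $f(x')$ is at least as close to $f(x)$ as all $N$ other signatures is at most*
$$\frac{L+1}{2L}+O\Big(\frac{\log2d}{\log N}\Big),$$
*provided that ties are counted as failures.*

**Proof** Let $\theta_1(x)$ be the largest squared distance from $f(x)$ to a signature for which the corresponding closed ball contains the signature of a random image with probability at most $N^{-1/2}$. If there is none, put $\theta_1(x)=-1$. With $\theta_2=0$, this rule has $\mathrm{FAR}\le N^{-1/2}$, so Theorem 1 bounds its TAR. If it rejects $(x,x')$, each other image is at least as close as $x'$ with probability greater than $N^{-1/2}$. The search then succeeds with probability at most $e^{-\sqrt N}$. ∎

Finally, we return to the comparison between metric learning and multiclass learning on a labeled training set. There, an unrestricted encoder can memorize the labels. The next statement shows that a global rule needs either large capacity or large dimension, although the raw images solve the multiclass problem.

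**Corollary 2.** *Let $\ell=\lceil30\ln N\rceil$, and draw $N$ identities with two images each. Let $\mathcal F$ be a family of symmetric rules of dimension $d$, fixed in advance, with VC dimension at most $\sqrt N$. With probability $1-o(1)$ as $N\to\infty$:*

1. *the raw images, of dimension $O(\log^8N)$, admit a linear classifier with zero multiclass hinge loss;*
2. *the two-threshold rule labels every pair of training images correctly;*
3. *every rule in $\mathcal F$ with no false accept on the training set accepts at most a fraction $1/L+O(\log(2d)/\log N)$ of the $N$ same pairs.*

**Proof** Except with probability $LN^22^{-n}$, every two templates differ in every region. Use the template $t_y$ as the row of the classifier for identity $y$. An image $x$ of $y$ has $\langle t_y,x\rangle=\|x\|_1$, while every other row scores at most $\|x\|_1-2$. This proves part 1. Part 2 follows from Claim 1, since $4N^2e^{-\ell/7}=o(1)$.

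For part 3, the training set contains $N$ independent same pairs and $\lfloor N/2\rfloor$ independent not-same pairs. By the Vapnik–Chervonenkis inequality [20], for a family of VC dimension at most $v$, frequencies in $m$ independent samples are uniformly within $O(\sqrt{v\log m/m})$ of the true probabilities, with probability at least $1-1/m$. Here this deviation is $o(N^{-1/5})$. A rule with no false accept therefore has $\mathrm{FAR}\le N^{-1/5}$. Theorem 1 bounds its TAR, and hence its empirical TAR. ∎

Zero pairwise hinge loss in the sense of [18] requires a global rule that is correct on all training pairs. In this model, a family of networks can reach it with non-vanishing probability only if its output dimension is $N^{\Omega(1)}$ or its rules have VC dimension above $\sqrt N$.

## 5 Summary

In a random occlusion model, a global threshold, per-anchor thresholds and a multiclass layer place different limits on what any encoder of moderate dimension can do. Passing either of the first two limits requires dimension polynomial in the inverse false-accept rate, although two thresholds suffice in polylogarithmic dimension. The cause is a general fact about Euclidean space: frequent matches across two distributions force inverse-polynomially frequent matches within one of them.

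The model is stylized and the constants are large, so the results give no numerical prediction for real face images. We have not determined the best exponent in Table 1 or the best dependence on $p$ in Theorem 2.

## A Appendix: Proof of Theorem 2

The proof uses Lemmas 2 and 3, which are stated and proved after it. Call $(a,b)$ an *edge* if $a\sim b$, and measure sets of edges by $A\otimes B$. Put
$$c=\frac1{8\sqrt d},\qquad \varepsilon=\frac1{32\sqrt d},\qquad\gamma=\frac\varepsilon8 .$$
Since $X$ is finite, adding a sufficiently small positive constant to $\theta$ does not change $\sim$. We may therefore assume that $\theta(a)+\theta(b)>0$ on every edge. After exchanging $A$ and $B$ if necessary, the edges with $\theta(b)\le\theta(a)$ have measure at least $p/2$. On these edges $\theta(a)>0$.

**Step 1: very unequal thresholds.** Suppose that, among these edges, those with $\theta(b)\le c\,\theta(a)$ have measure at least $p/4$. Then some fixed $b$ is joined by such edges to a set $S$ with $A(S)\ge p/4$. Let $\tau=\max(\theta(b),0)$. For $a\in S$, write $f(a)-f(b)=r_ae_a$ with $e_a$ a unit vector. We have
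$$0\le r_a\le R_a:=\sqrt{\theta(a)+\tau},\qquad \tau\le c\,\theta(a).$$
If $a,a'\in S$ and $\langle e_a,e_{a'}\rangle\ge c$, then
$$\|f(a)-f(a')\|^2\le r_a^2+r_{a'}^2-2c\,r_ar_{a'} .$$
The right side is convex in each radius, so it is maximized at a corner of $[0,R_a]\times[0,R_{a'}]$. At every corner it is at most $\theta(a)+\theta(a')$, because $\tau\le\min(\theta(a),\theta(a'))$ and $cR_aR_{a'}\ge\tau$. Hence $a\sim a'$.

Apply Lemma 3 to $e_a$, with $a$ conditioned on $S$, taking $Q=I/(16\sqrt d)$, $k=1$ and $w=c/2$. It gives $\Pr[a\sim a']\ge(p/4)^2c^3$, which suffices.

**Step 2: nearly constant thresholds.** Otherwise, the edges with $c\,\theta(a)<\theta(b)\le\theta(a)$ have measure at least $p/4$. Sort the points with positive $\theta$ into buckets according to $\lfloor\log_{1+\gamma}\theta\rfloor$. These edges join each point to at most $K=O(\gamma^{-1}\log(1/c))$ buckets on the other side.

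Discard on each side the buckets of mass less than $p/(16K)$. This removes edges of measure at most $p/8$. So some pair of remaining buckets has conditional edge probability at least $p_0=p/8$. Replace $A$ and $B$ by their conditional distributions on these two buckets. This costs a factor of at most $(16K/p)^2$ in the conclusion.

Let $t_A,t_B>0$ be the lower endpoints of the two buckets. Then $\theta\ge t_A$ on the first and $\theta\ge t_B$ on the second, and every edge satisfies
$$\|f(a)-f(b)\|^2\le(1+\gamma)(t_A+t_B). \tag{2}$$

**Step 3: what the edges imply about the covariances.** Let $\pi$ be the distribution on edges given by Lemma 2, with singular values $s_1\ge s_2\ge\cdots$, padded by zeros. Under $\pi$, set $x=f(a)-\mathbb E f(a)$ and $y=f(b)-\mathbb Ef(b)$. The expansion in that lemma gives
$$2\,\mathbb E_\pi\langle x,y\rangle=2\sum_is_i\langle\mathbb E[\phi_ix],\mathbb E[\psi_iy]\rangle\le\sum_is_i\big(\|\mathbb E[\phi_ix]\|^2+\|\mathbb E[\psi_iy]\|^2\big).$$

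Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E[xx^\top]$, with orthonormal eigenvectors $v_i$. Define $Q_A=\sum_{i\le d}s_iv_iv_i^\top$, and define $Q_B$ from $y$ in the same way. The map $\phi\mapsto\mathbb E[\phi x]$ from $L^2(\pi_A)$ to $\mathbb R^d$ has squared singular values $\lambda_i$. By Ky Fan's maximum principle [5], each partial sum $\sum_{i\le m}\|\mathbb E[\phi_ix]\|^2$ is at most $\sum_{i\le\min(m,d)}\lambda_i$. Summation by parts yields
$$\sum_is_i\|\mathbb E[\phi_ix]\|^2\le\sum_{i\le d}s_i\lambda_i=\mathbb E[x^\top Q_Ax],$$
and likewise for $y$. Centering can only decrease the mean squared distance, so (2) implies
$$\mathbb E[x^\top(I-Q_A)x]+\mathbb E[y^\top(I-Q_B)y]\le\mathbb E_\pi\|x-y\|^2\le(1+\gamma)(t_A+t_B).$$

From here on the two sides play symmetric roles. We may thus assume that $h=x^\top(I-Q_A)x$ has $\mathbb Eh\le(1+\gamma)t_A$. Rescale $f$ and $\theta$ so that $(1+\gamma)t_A=1/2$. Since $2t_A\ge1-\gamma$, two points with $\|x-x'\|^2\le1-\gamma$ satisfy $a\sim a'$.

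**Step 4: close pairs on one side.** We have $h\ge\frac{31}{32}\|x\|^2$ and $\mathbb Eh\le1/2$. By Markov's inequality, the event
$$G=\{h\le1/2+\varepsilon/16\}$$
has $\pi_A$-probability at least $\varepsilon/16$. On $G$ we have $\|x\|\le1$.

Put $Q=Q_A+\varepsilon I$ and $k=\lceil512/p_0\rceil$. Then $\|Q\|\le1/16$ and $\|Q\|_F^2\le4/p_0\le k/128$. Partition $G$ into classes. One class consists of the points with $\|x\|^2\le1/8$. The remaining points have $\varepsilon/8\le x^\top Qx\le1/16$, and we sort them by the interval $[w,2w)$ containing $x^\top Qx$, where $w=2^m\varepsilon/8$ and $m\ge0$. There are at most $1/\varepsilon$ classes, so one has probability at least $\varepsilon^2/16$.

If this is the first class, all its pairs have squared distance at most $1/2$. Otherwise, each of its points satisfies
$$\|x\|^2=h+x^\top Qx-\varepsilon\|x\|^2\le\frac12+2w-\frac\varepsilon{16}.$$
By Lemma 3, two independent points of the class have $\langle x,x'\rangle>2w$ with probability at least $(\varepsilon/4)^{2k+1}$. For such a pair,
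$$\|x-x'\|^2\le1+4w-\varepsilon/8-4w=1-\gamma .$$

Finally, use $\pi_A\le p_0^{-33}A$ and undo the conditioning of Step 2. For the original distribution we obtain
$$\Pr[a\sim a']\ \ge\ \Big(\frac p{16K}\Big)^2p_0^{66}\Big(\frac{\varepsilon^2}{16}\Big)^2\Big(\frac\varepsilon4\Big)^{2k+1}\ \ge\ (2d)^{-C/p}$$
for an absolute constant $C$. This proves Theorem 2. ∎

The first lemma extracts an expander from any dense bipartite graph. Its perturbation step is the usual argument that hypercontractivity bounds maximal correlation [1].

**Lemma 2.** *Let $A,B$ be finitely supported distributions, and let $E$ be a set of pairs with $(A\otimes B)(E)\ge p>0$. There is a distribution $\pi$ on $E$ with marginals $\pi_A\le p^{-33}A$ and $\pi_B\le p^{-33}B$ such that, on the supports of these marginals,*
$$\frac{\pi(a,b)}{\pi_A(a)\pi_B(b)}=1+\sum_is_i\phi_i(a)\psi_i(b),\qquad0\le s_i\le\frac1{32},\qquad\sum_is_i^2\le\frac1p .$$
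*Here $(\phi_i)$ and $(\psi_i)$ are orthonormal families of mean-zero functions in $L^2(\pi_A)$ and $L^2(\pi_B)$.*

**Proof** Let $q=33/32$. Choose $u,v\ge0$ that maximize $\lambda=\mathbb E_{A\otimes B}[u(a)v(b)1_E]$ subject to $\mathbb E_Au^q=\mathbb E_Bv^q=1$. Constant functions show that $\lambda\ge p$. The equality case of Hölder's inequality gives
$$\mathbb E_b[v(b)1_E(a,b)]=\lambda u(a)^{q-1},$$
and similarly with the sides exchanged. Define $\pi=\lambda^{-1}uv1_E\,(A\otimes B)$. Its marginals are $u^qA$ and $v^qB$. Since $\mathbb E_Bv\le1$, we have $u^{q-1}\le1/p$, and so $u^q\le p^{-33}$. The same holds for $v$.

The expansion is a singular value decomposition. To bound $s_i$, replace $u,v$ by $u(1+t\phi_i)$ and $v(1+t\psi_i)$ for small $t$. The objective becomes $\lambda(1+t^2s_i)$, and each $L^q$ norm becomes $1+(q-1)t^2/2+o(t^2)$. Maximality forces $s_i\le q-1=1/32$.

Maximality and Jensen's inequality also give
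$$1+\sum_is_i^2=\sum_{a,b}\frac{\pi(a,b)^2}{\pi_A(a)\pi_B(b)}=\frac{\mathbb E[u^{2-q}v^{2-q}1_E]}{\lambda^2}\le\frac{\|u^{2-q}\|_q\|v^{2-q}\|_q}{\lambda}\le\frac1p .\qquad ∎$$

The second lemma uses tensor powers in the manner of Welch [21] and Sidelnikov [17], with a general quadratic form in place of the norm.

**Lemma 3.** *Let $k\ge1$ be an integer, and let $Q$ be positive semidefinite with $\|Q\|\le1/16$ and $\|Q\|_F^2\le k/128$. Let $x,x'$ be independent copies of a random vector that always satisfies $\|x\|\le1$ and $x^\top Qx\ge w>0$. Then*
$$\Pr[\langle x,x'\rangle>2w]\ge(2w)^{2k+1}.$$

**Proof** Write $F=\langle x,x'\rangle$. For every $m$ we have $\mathbb EF^m=\|\mathbb Ex^{\otimes m}\|^2\ge0$.

Let $g$ be a standard Gaussian vector, and let $T$ be the symmetrization of the tensor $Q^{\otimes k}$, so that $\langle T,x^{\otimes2k}\rangle=(x^\top Qx)^k$. The Gaussian moment formula [8] states that $\mathbb E(Q^{1/2}g)^{\otimes2k}=(2k-1)!!\,T$. Taking the inner product with $T$, we get
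$$\|T\|^2=\frac{\mathbb EY^k}{(2k-1)!!},\qquad Y=g^\top Q^2g .$$
Gaussian integration by parts gives
$$\mathbb EY^{m+1}=\|Q\|_F^2\,\mathbb EY^m+2m\,\mathbb E[Y^{m-1}g^\top Q^4g]\le(\|Q\|_F^2+2m\|Q\|^2)\,\mathbb EY^m .$$
Hence $\mathbb EY^k\le(k/64)^k$. Since $(2k-1)!!\ge(k/e)^k$, it follows that $\|T\|^2\le(e/64)^k\le16^{-k}$. By Cauchy–Schwarz,
$$\mathbb EF^{2k}\ge\frac{\langle T,\mathbb Ex^{\otimes2k}\rangle^2}{\|T\|^2}\ge(4w)^{2k}.$$

Put $t=2w\le1/8$, and consider $P(F)=F^{2k}(F+t)-2t^{2k+1}$. We have $P(F)\le0$ when $F\le t$, and $P(F)\le2$ always. Using $\mathbb EF^{2k+1}\ge0$, we conclude that
$$2\Pr[F>t]\ge\mathbb EP(F)\ge(4^k-2)\,t^{2k+1}\ge2t^{2k+1}.\qquad ∎$$
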